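# A Short Proof of Local Convergence for the Feature-based Homography Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the convergence theorem of Hua, Trumpf, Hamel, Mahony and Morin for their homography observer on SL(3). As in that theorem, the group velocity is known, the measurements are exact, and four of the reference points have no three collinear. The proof shows directly that the Frobenius distance from the group error to the identity, if initially small, decreases exponentially. It uses no cost function, invariance principle, local coordinates or general stability theorem. The same estimate gives local exponential convergence for time-varying features, provided that the gains are bounded and the features are persistently exciting.

## I. INTRODUCTION

Two views of a planar surface are related by a homography, so a robot that watches a floor, a wall or distant terrain has to track a homography that evolves in time. Nonlinear observers do this recursively, using the identification of homographies with the Special Linear group SL(3) [1]. The filters of [2] take a separately computed homography as input. Hua, Trumpf, Hamel, Mahony and Morin [3], following their conference paper [4], drive the observer directly by point correspondences. Their main theorem [3, Th. 1] states that, when the group velocity is known and the points contain four in general position, the estimate converges from all sufficiently small initial errors. Later work treats conics [5], lines [6] and moving scenes [7].

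Two methods are in use for results of this kind. The first takes the output cost, whose gradient defines the observer, as a Lyapunov function. This is the method of [3], and of [8, Th. 5.1] for general matrix groups. In [3] one checks that the cost is positive definite, differentiates it along the flow, and applies LaSalle's theorem. One must then locate the zeros of the innovation, which takes a further trace identity and the equality case of the Cauchy–Schwarz inequality. As noted in [3], one can instead appeal to the general theory of [9], after verifying its gradient and non-degeneracy hypotheses. The second method expresses the error in the Lie algebra, linearizes its dynamics using the Hessian of the cost, and transfers stability from the linearized system; see [8, Th. 5.3]. These are the arguments with which we compare ours. We have not examined the full texts of [4]–[7].

In this note we work with the matrix $X=E-I$, where $E$ is the group error. Each projector in the innovation annihilates the vector from which it is built, and this exhibits $X$ as an exact factor of $\dot X$. One inner product then gives a differential inequality for $\|X\|^2$, and integrating it proves the theorem with an exponential rate. There is no cost to differentiate, no critical set to identify, no chart or Jacobian to compute, and no stability theorem to quote. Moreover, $\|X\|$ does not depend on the features or the gains, so the estimate survives when they change.

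The ingredients have precedents. Using a projector to obtain a linear equation from a direction measurement is familiar from bearing-based estimation [10]. Dominating a cubic remainder by a quadratic term is the idea behind Lyapunov's indirect method [11], and the quadratic form $q$ below is the Hessian at the identity of the cost in [3]. Lemma 1 is the classical fact that four points determine a homography [12], and its linear dependence step also occurs in [3, Lem. 1]. What we contribute is the direct route from these ingredients to the theorem.

The note has five sections. Section II fixes notation. Section III recalls the observer and contains the complete proof. Section IV, which that proof does not use, treats changing features. Section V concludes.

## II. PRELIMINARY MATERIAL

### A. Notation

We write $|x|$ for the Euclidean norm of a vector. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|A\|=\langle A,A\rangle^{1/2}$. For a unit vector $x\in\mathbb R^3$, the matrix $\pi_x=I-xx^\top$ is the orthogonal projector onto $x^\perp$.

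### B. Homographies as elements of SL(3)

A homography is an invertible $3\times3$ matrix taken up to scale, and it has exactly one representative in
$$\mathrm{SL}(3)=\{H\in\mathbb R^{3\times3}:\det H=1\}.$$
The Lie algebra $\mathfrak{sl}(3)$ consists of the matrices with zero trace. Image points are represented by unit vectors. Three image points are collinear when their vectors are linearly dependent.

## III. CONVERGENCE OF THE OBSERVER ON SL(3)

### A. Kinematics and measurements

The homography $H(t)\in\mathrm{SL}(3)$ obeys
$$\dot H=HU,\qquad t\ge0, \tag{1}$$
where the group velocity $U(t)\in\mathfrak{sl}(3)$ is known and locally integrable. Given constant unit vectors $\mathring p_1,\dots,\mathring p_n$, the measurements are
$$p_i=\frac{H^{-1}\mathring p_i}{|H^{-1}\mathring p_i|}. \tag{2}$$

**Definition 1** ([3]). The set $\{\mathring p_i\}$ is *consistent* if it contains four vectors, any three of which are linearly independent.

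### B. Observer and error dynamics

For gains $k_i>0$, the observer of [3] is
$$\dot{\hat H}=\hat HU-\Delta\hat H,\qquad \Delta=-\sum_{i=1}^n k_i\,\pi_{e_i}\mathring p_i\,e_i^\top,\qquad e_i=\frac{\hat Hp_i}{|\hat Hp_i|}. \tag{3}$$
Since $e_i^\top\pi_{e_i}=0$, the matrix $\Delta$ has zero trace, so $\hat H$ stays in $\mathrm{SL}(3)$. Let $E=\hat HH^{-1}$ be the group error. The product rule and (1)–(3) give $\dot E=-\Delta E$, that is,
$$\dot E=\sum_{i=1}^n k_i\,\pi_{e_i}\mathring p_i\,e_i^\top E,\qquad e_i=\frac{E\mathring p_i}{|E\mathring p_i|}. \tag{4}$$
This is a smooth autonomous equation on $\mathrm{SL}(3)$.

### C. Stability analysis

Put $K=\sum_i k_i$ and, for $A\in\mathbb R^{3\times3}$,
$$q(A)=\sum_{i=1}^n k_i\,|\pi_{\mathring p_i}A\mathring p_i|^2 .$$

**Lemma 1.** *If $\{\mathring p_i\}$ is consistent, there is $\mu>0$ such that $q(A)+(\operatorname{tr}A)^2\ge\mu\|A\|^2$ for all $A\in\mathbb R^{3\times3}$.*

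*Proof.* The left side is a nonnegative quadratic form, so it suffices to show that it vanishes only at $A=0$. If it vanishes, then $\operatorname{tr}A=0$ and $A\mathring p_i=\lambda_i\mathring p_i$ for some scalars $\lambda_i$. By consistency, after renumbering, $\mathring p_1,\mathring p_2,\mathring p_3$ is a basis and $\mathring p_4=\sum_{j=1}^3b_j\mathring p_j$ with every $b_j\ne0$. Applying $A-\lambda_4I$ gives $\sum_{j=1}^3b_j(\lambda_j-\lambda_4)\mathring p_j=0$. Hence $A=\lambda_4I$, and $\operatorname{tr}A=0$ forces $A=0$. ∎

**Theorem 1** ([3, Th. 1], with a rate). *Consider (1)–(3), with $U$ known and $\{\mathring p_i\}$ consistent. There are $\rho,\mu>0$, depending only on the $\mathring p_i$ and the $k_i$, with the following property. If $E(0)$ lies in*
$$\mathcal B=\{E\in\mathrm{SL}(3):\|E-I\|<\rho\},$$
*then $\hat H(t)$ exists for all $t\ge0$ and*
$$\|E(t)-I\|\le e^{-\mu t/2}\,\|E(0)-I\|. \tag{5}$$
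*In particular $E(t)\to I$, and $\hat H(t)\to H(t)$ in the sense that their distance in any right-invariant Riemannian metric tends to zero. If $H$ is bounded, then also $\|\hat H(t)-H(t)\|\to0$.*

*Proof.* Let $X=E-I$. The $O$-terms below hold for $\|X\|\le1$, with constants depending only on $K$.

Since $\pi_{e_i}E\mathring p_i=0$, we have $\pi_{e_i}\mathring p_i=-\pi_{e_i}X\mathring p_i$. Thus (4) reads
$$\dot X=-\sum_i k_i\,\pi_{e_i}X\mathring p_i\,e_i^\top E. \tag{6}$$
Now $|e_i-E\mathring p_i|=\big|1-|E\mathring p_i|\big|\le\|X\|$, so $|e_i-\mathring p_i|\le2\|X\|$. Each term of (6) already contains the factor $X$. Replacing $e_i$ by $\mathring p_i$ and $E$ by $I$ therefore changes the sum by $O(\|X\|^2)$, and taking the inner product with $X$ yields
$$\tfrac12\tfrac{d}{dt}\|X\|^2=-q(X)+O(\|X\|^3). \tag{7}$$
From $1=\det(I+X)=1+\operatorname{tr}X+O(\|X\|^2)$ we get $\operatorname{tr}X=O(\|X\|^2)$. Lemma 1 then turns (7) into
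$$\tfrac12\tfrac{d}{dt}\|X\|^2\le-\mu\|X\|^2+C\|X\|^3 \tag{8}$$
for some $C>0$.

Take $\rho=\min\{1,\mu/(2C)\}$. On $\mathcal B$ we have $\frac{d}{dt}\|X\|^2\le-\mu\|X\|^2$. A solution starting in $\mathcal B$ thus stays in a compact subset of $\mathcal B$, exists for all $t\ge0$, and satisfies (5). Finally, $\hat H=EH$, so $d(\hat H,H)=d(E,I)$ for a right-invariant distance $d$, and $\|\hat H-H\|\le\|X\|\,\|H\|$. ∎

**Remark 1** (explicit constants). Let $r=\|X\|\le1$. Then $|E^\top e_i-\mathring p_i|\le3r$ and $\|\pi_{e_i}-\pi_{\mathring p_i}\|\le4r$, so the remainder in (7) is at most $7Kr^3$. In the expansion of the determinant, the principal $2\times2$ minors of $X$ contribute at most $r^2$ and $\det X$ at most $r^3$, so $(\operatorname{tr}X)^2\le4r^3$. One may therefore take $C=7K+4$. The resulting ball is only an inner estimate of the basin of attraction. The theorem in [3] makes no claim about the size of that basin.

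**Remark 2** (the meaning of $\hat H\to H$). In [3] this conclusion is read off from $E\to I$, which is the right-invariant sense used above. It cannot be strengthened to $\|\hat H-H\|\to0$ for arbitrary $H$. Indeed, (6) gives
$$\|\dot X\|\le2K\|X\|\qquad\text{for }\|X\|\le1, \tag{9}$$
so $\|X(t)\|\ge e^{-2Kt}\|X(0)\|$ on $\mathcal B$, and $X(t)$ does not depend on $U$. Fix $E(0)\in\mathcal B\setminus\{I\}$ and $a>K$. Let $H(t)$ be diagonal, with $j$th entry $e^{2at}$ and the other two entries $e^{-at}$. The $j$th column of $\hat H-H=XH$ is $e^{2at}$ times that of $X$, and it is unbounded for at least one choice of $j$.

## IV. APPLICATION TO CHANGING SETS OF FEATURES

In a real image sequence, features appear and disappear. It is pointed out in [3, Sec. VI] that the convergence results there do not cover this situation, and that persistent excitation ought to suffice. We prove this for the observer (3), with known group velocity.

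Let the unit vectors $\mathring p_i(t)$ and the gains $k_i(t)\ge0$ be piecewise continuous, with $\sum_i k_i(t)\le K$. A zero gain represents a missing feature. Write $q_t$ for the form $q$ at time $t$. The derivations of (4), (6), (7) and (9) never differentiate $\mathring p_i$ or $k_i$, so these formulas remain valid. What is left is the classical window argument of adaptive identification [13], [14], which we give in full.

**Proposition 1.** *Consider (1)–(3), with $U$ known and with features and gains as above. Suppose that there are $T,\nu>0$ such that*
$$\int_t^{t+T}q_s(A)\,ds\ge\nu\|A\|^2\qquad\text{for all }t\ge0,\ A\in\mathfrak{sl}(3). \tag{10}$$
*Then $E(t)\to I$ exponentially whenever $\|E(0)-I\|$ is below a positive threshold depending only on $K,T,\nu$.*

*Proof.* Constants may now also depend on $T$. Fix $t$ and suppose that $r=\|X(t)\|<e^{-2KT}$. By (9), the solution exists on $[t,t+T]$ and satisfies $\|X(s)\|\le e^{2KT}r$ there. Put
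$$D=\Big(\int_t^{t+T}q_s(X(s))\,ds\Big)^{1/2},\qquad A=X(t)-\tfrac13\operatorname{tr}X(t)\,I .$$
Then $A\in\mathfrak{sl}(3)$ and $A=X(t)+O(r^2)$.

Make the same replacement in (6) as before and apply the Cauchy–Schwarz inequality. This gives $\|\dot X(s)\|\le\sqrt{Kq_s(X(s))}+O(r^2)$. Integrating,
$$\|X(s)-A\|\le\sqrt{KT}\,D+O(r^2)\qquad\text{on }[t,t+T].$$
Now use (10), the bound $q_s(Y)\le K\|Y\|^2$, and the triangle inequality for the seminorm $(\int q_s\,ds)^{1/2}$:
$$\sqrt\nu\,\|A\|\le D+\sqrt{KT}\,\sup_s\|X(s)-A\|\le(1+KT)D+O(r^2).$$
Hence $D^2\ge\delta r^2$ for small $r$, where $\delta=\nu/\big(4(1+KT)^2\big)$. Integrating (7) gives
$$\|X(t+T)\|^2=r^2-2D^2+O(r^3)\le(1-\delta)r^2$$
for all $r$ below a threshold independent of $t$. Iterating over successive windows, and using the bound $e^{2KT}r$ within each one, proves the claim. ∎

For example, take four consistent points and observe them one at a time, cyclically, each for a time $T/4$ and with a fixed positive gain. Lemma 1 gives (10). The observer then converges locally, although only one point is visible at any instant.

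## V. CONCLUSIONS

With known group velocity and a consistent set of points, local convergence of the homography observer of [3] follows from the factorization (6) and the four-point property, through the single inequality (8). The argument also gives an exponential rate and an explicit ball of attraction, and it extends to persistently exciting features with bounded gains. We have not determined the full basin of attraction. Nor have we treated the observers of [3, Sec. IV], in which part of the velocity is estimated.
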